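# Stable Diagonal Preconditioning: Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Column normalization changes no faster than the matrix it is computed from, but in dimension $p$ it can miss the best condition number attainable by diagonal scaling by a factor of order $p$. We ask how much stability must be given up to do better. Among all rules that come within a factor $\alpha\in(1,p]$ of the optimum, we show that the least possible Lipschitz constant is $\Theta(\sqrt{p\alpha}/(\alpha-1))$. This holds both for the addition of a row and for the affine-invariant Riemannian distance. For spectral perturbations it holds up to a factor $\sqrt{\log p}$. We first prove the lower bound, and show that no rule with Lipschitz constant $o(\sqrt p)$ improves on the quadratic guarantee of column normalization. We then give a convex program that attains the bound, and show that analytic centers do not. Finally, we determine the order of the smallest sampling variance of a near-optimal preconditioner computed from a Gaussian batch.

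**Key words:** Diagonal Preconditioning, Condition Number, Lipschitz Stability, Analytic Center, Adaptive Preconditioning.

## 1. Introduction

Rescaling the columns of a design matrix $X\in\mathbb R^{n\times p}$ is among the cheapest ways to speed up an iterative method. With $M=X^TX\succ0$, a positive diagonal matrix $D$ replaces the condition number of $M$ by

$$\kappa(D,M):=\kappa(D^{-1/2}MD^{-1/2}).$$

We write $\kappa^*(M)$ for the minimum over $D$. Qu, Ye and Zhou (2020) study three ways to choose $D$:

- Column normalization, or Jacobi scaling, takes $D=\operatorname{diag}(M)$.
- An optimal preconditioner attains $\kappa^*(M)$.
- The analytic center $D^\kappa$, for $\kappa>\kappa^*(M)$, maximizes $\log\det(M-D)+\log\det(\kappa D-M)+\log\det D$. Their potential reduction algorithm follows it as $\kappa$ decreases.

They also propose recomputing the optimal preconditioner as rows accumulate, and they compare this procedure with batch normalization. Once the data move, it matters how fast $D$ moves with them. For example, convergence proofs for variable metric methods pay for the largest relative change between successive metrics (Combettes and Vũ (2013)).

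Column normalization is ideal in this respect: a new row $x$ changes each entry of $D$ by a factor of at most $1+x^TM^{-1}x$. For a general rule, we look for a bound of the form $(1+x^TM^{-1}x)^L$.

QUESTION 1. If a rule must always come within a factor $\alpha$ of $\kappa^*(M)$, how small can its sensitivity $L$ be?

We show that the answer, up to universal constants, is

$$\Lambda(p,\alpha):=\frac{\sqrt{p\alpha}}{\alpha-1},\qquad 1<\alpha\le p .$$

For $\alpha\ge2$, the best rules therefore satisfy $\alpha L^2\asymp p$. For $\alpha=1+\delta\le 2$, they satisfy $L\asymp\sqrt p/\delta$. No assumption on the conditioning of $M$ is needed.

| Rule | Worst-case ratio to $\kappa^*$ | Sensitivity |
|---|---|---|
| Column normalization | $\Theta(p)$ | $1$ |
| Any exactly optimal rule | $1$ | $\infty$ |
| Analytic center, any choice of $\kappa$ | at most $\kappa/\kappa^*$ | $\Omega(p)$ |
| Any rule | at most $\alpha$ | $\Omega(\Lambda(p,\alpha))$ |
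| Algorithm 1 | at most $\alpha$ | $O(\Lambda(p,\alpha))$ |

**Table 1** Quality and sensitivity of diagonal preconditioning rules.

Earlier work concerns the quality and the cost of a preconditioner for one fixed matrix. Van der Sluis (1969) proved that column normalization achieves $p\kappa^*$. Jambulapati et al. (2020) proved that it also achieves $(\kappa^*)^2$, and gave a two-block example on which this is tight. That is the closest result to ours. Our first family of hard instances is their example with the position of the blocks varied, and it extends their lower bound from one rule to every stable rule. Algorithms for near-optimal scalings appear in that paper, in Qu et al. (2022) and in Gao et al. (2023). Li (2026) bounds the effect of an affine-invariant perturbation on the value of the objective. We know of no earlier trade-off between the quality of a diagonal preconditioner and its sensitivity.

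Related trade-offs have been studied for soft-max functions (Epasto et al. (2020)) and graph algorithms (Kumabe and Yoshida (2023)), and Cohen and Peng (2015) study the entrywise stability of Lewis weights. Obtaining stability from a convex regularizer is a standard idea (Bousquet and Elisseeff (2002)). The task here is to control the relative change of every entry, uniformly over all positive definite matrices, at the exact rate. For large $\alpha$ our rule shrinks toward $\sqrt{M_{ii}/(M^{-1})_{ii}}$, a scaling used for Hamiltonian Monte Carlo by Seyboldt et al. (2026).

We first state the main result and prove the lower bounds. We then construct a rule that matches them. Finally, we apply both results to preconditioners computed from random batches.

## 2. Stability and Reduction in Condition Number

In this section we define stability and show what it costs. Throughout, $c$ and $C$ are positive universal constants. Appendix A collects the elementary facts that we use.

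### 2.1. Stable Rules

For $A,B\succ0$ and $1\le r\le\infty$, let

$$d_r(A,B):=\|\log(A^{-1/2}BA^{-1/2})\|_r ,$$

where $\|\cdot\|_r$ is the $\ell_r$ norm of the eigenvalues.

DEFINITION 1. A *rule* is any map $\mathsf D$ from $p\times p$ positive definite matrices to positive diagonal matrices. It is *$\alpha$-optimal* if $\kappa(\mathsf D(M),M)\le\alpha\kappa^*(M)$ for all $M$. It is *$(L,r)$-stable* if

$$\max_i|\log\mathsf D(M)_{ii}-\log\mathsf D(M')_{ii}|\le L\,d_r(M,M')\qquad\text{for all }M,M'.$$

We write $L_r(p,\alpha)$ for the infimum of those $L$ for which an $\alpha$-optimal, $(L,r)$-stable rule exists.

Three values of $r$ have direct meanings:

- The case $r=1$ is exactly the one-row bound of Question 1.
- The case $r=2$ uses the affine-invariant Riemannian distance, which governs sampling noise in Section 4.
- The case $r=\infty$ covers spectral approximations $e^{-\delta}M\preceq M'\preceq e^{\delta}M$.

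The requirement becomes stronger as $r$ grows, so a lower bound for $r=1$ holds for every $r$. Column normalization is $(1,\infty)$-stable.

**Theorem 1.** For $p\ge12$, $1<\alpha\le p$ and $1\le r\le\infty$,

$$c\,\Lambda(p,\alpha)\le L_r(p,\alpha)\le C\sqrt{\min\{r,\log p\}}\;\Lambda(p,\alpha).$$

In particular, $L_1(p,\alpha)$ and $L_2(p,\alpha)$ are both of order $\Lambda(p,\alpha)$.

*Proof Strategy* For the lower bound, we use matrices in which half of the coordinates should be scaled up and the other half scaled down. Exchanging two coordinates barely changes the matrix, so a stable rule cannot treat the two halves very differently. For the upper bound, we regularize a dual problem in which $M$ appears only through the regularizer. The proof is completed at the end of Section 3.

### 2.2. Column Normalization Is Optimal Among Stable Rules

Call $S\subset\{1,\dots,2m\}$ a *half* if $|S|=m$. Two halves $S,S'$ are *neighbors* if $S'$ is obtained by exchanging some $i\in S$ for some $j\notin S$. Let $P_S=\mathbf 1_S\mathbf 1_S^T/m$, and let $\operatorname{avg}_Sx$ be the average of the entries of $x$ over $S$.

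LEMMA 1. Suppose that vectors $x(S)\in\mathbb R^{2m}$ satisfy $\|x(S)-x(S')\|_\infty\le\ell$ for all neighbors $S,S'$. Then some half satisfies

$$g(S):=\operatorname{avg}_Sx(S)-\operatorname{avg}_{S^c}x(S)\le\ell .$$

*Proof* Choose $S$, $i\in S$ and $j\notin S$ uniformly at random, and let $S'$ be the resulting neighbor. The triples $(S,i,j)$ and $(S',j,i)$ have the same distribution. Hence

$$2\,\mathbb Eg(S)=\mathbb E\big[x_i(S)-x_j(S)+x_j(S')-x_i(S')\big]\le2\ell.\qquad\square$$

LEMMA 2. Let $A\succ0$ have order $q\ge2$, let $z$ be a unit vector, and let $\Pi=I-2zz^T$. Then

$$d_1(A,\Pi A\Pi)\le4\sqrt{z^T(A+A^{-1}-2I)z}.$$

*Proof* The difference $\Pi A\Pi-A$ has rank at most two, and $A^{-1}\Pi A\Pi$ has determinant one. The eigenvalues of the latter matrix are therefore $e^t,e^{-t},1,\dots,1$ for some $t\ge0$. Expanding its trace gives $q-4+4\omega$, where $\omega=(z^TAz)(z^TA^{-1}z)$. Thus $\cosh(t/2)=\sqrt\omega$, and

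$$t^2/8\le\sqrt\omega-1\le\tfrac12z^T(A+A^{-1}-2I)z .$$

The distance in question equals $2t$. $\square$

Exchanging $i$ and $j$ is the reflection with $z=(e_i-e_j)/\sqrt2$. It carries $P_S$ to $P_{S'}$ and $P_{S^c}$ to $P_{(S')^c}$, and

$$z^TP_Sz=z^TP_{S^c}z=\frac1{2m}.\tag{1}$$

**Theorem 2.** Let $p\ge2$ and $K\ge1$. For every $(L,1)$-stable rule $\mathsf D$, there is a matrix $M$ with $\kappa^*(M)\le K$ and

$$\kappa(\mathsf D(M),M)\ge K^2\exp\big(-7L\sqrt{K/p}\big).$$

*Proof* Let $m=\lfloor p/2\rfloor\ge p/3$. By padding (Appendix A), we may work in dimension $2m$. Define

$$M_S=I+(K-1)P_S-(1-1/K)P_{S^c},$$

so that $M_S^{-1}=M_{S^c}$. If $D$ equals $K$ on $S$ and $1$ on $S^c$, then $D^{-1}M_S$ has eigenvalues $1$ and $1/K$. Hence $\kappa^*(M_S)\le K$.

We have $M_S+M_S^{-1}-2I\preceq K(P_S+P_{S^c})$. Lemma 2 and (1) show that neighbors satisfy

$$d_1(M_S,M_{S'})\le4\sqrt{K/m}\le7\sqrt{K/p}.$$

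Let $x_i(S)=\log\mathsf D(M_S)_{ii}$. By Lemma 1, some half has $g(S)\le7L\sqrt{K/p}$.

Fix this half, and write $D=\mathsf D(M_S)$ and $x=x(S)$. Since $M_S\succeq KP_S$ and $M_S^{-1}\succeq KP_{S^c}$, Jensen's inequality gives

$$\kappa(D,M_S)=\lambda_{\max}(D^{-1}M_S)\,\lambda_{\max}(DM_S^{-1})\ge K^2\operatorname{avg}_S(e^{-x})\operatorname{avg}_{S^c}(e^{x})\ge K^2e^{-g(S)}.\qquad\square$$

REMARK 1. Fix $K$ and let $p\to\infty$. Every rule with $L=o(\sqrt p)$ has worst case at least $(1-o(1))K^2$ on the matrices with $\kappa^*\le K$. Column normalization already guarantees $K^2$, with $L=1$. It is therefore asymptotically optimal among these rules, including the leading constant.

### 2.3. The Cost of High Accuracy

Theorem 2 gives a lower bound of order $\sqrt p$ when $\alpha$ is near one. To gain a further factor $1/(\alpha-1)$, we attach weakly coupled coordinates that must change by a constant factor in order to offset a spike of size $O(\alpha-1)$.

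**Theorem 3.** If $p\ge12$ and $1<\alpha\le1+\frac1{64}$, then

$$L_1(p,\alpha)\ge\frac{\sqrt p}{4000(\alpha-1)}.$$

*Proof* See Appendix B.

Letting $\alpha\downarrow1$ shows that, for $p\ge 12$, no exactly optimal rule has finite sensitivity, however it breaks ties.

## 3. Stable Near-Optimal Diagonal Preconditioning

We now look for a rule that meets these lower bounds. We first rule out the analytic center, and then give a different convex program.

### 3.1. Sensitivity of the Analytic Center

The analytic center is unique and smooth in $M$, so it is a natural candidate. However, the barrier can push it to within $O(1/p)$ of a low-rank constraint. A perturbation of that size can then move an entry by a constant factor.

PROPOSITION 1. Let $p\ge6$. Suppose a rule returns the analytic center $D^\kappa$ of $M$, where $\kappa>\kappa^*(M)$ may depend on $M$ in any way. If the rule is $(L,1)$-stable, then $L\ge(p-3)/1728$.

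*Proof* See Appendix B.

### 3.2. A Regularized Dual Problem

For $U,V\succ0$, define

$$Z(U,V)=\sum_i\sqrt{U_{ii}V_{ii}},\qquad\rho=M^{-1/2}UM^{-1/2},\qquad\sigma=M^{1/2}VM^{1/2}.$$

Choose a diagonal $D_*$ with $D_*\preceq M\preceq\kappa^*(M)D_*$. By the Cauchy–Schwarz inequality,

$$Z^2\le\operatorname{Tr}(D_*^{-1}U)\operatorname{Tr}(D_*V)\le\kappa^*(M)\operatorname{Tr}\rho\,\operatorname{Tr}\sigma.\tag{2}$$

Thus each pair $(U,V)$ certifies a lower bound on $\kappa^*(M)$. Certificates that match the two ends of the spectrum coordinate by coordinate go back to Forsythe and Straus (1955). This form is useful because $Z$ is concave and does not involve $M$.

**Algorithm 1** The inputs are $M\succ0$, $\alpha\in(1,p]$ and $r\in[2,\infty)$.

Step 0. Set

$$\nu=\frac2r,\qquad\epsilon=\frac{\log\min\{\alpha,2\}}9,\qquad\beta=\frac\epsilon p,\qquad\tau=\frac\beta2\max\Big\{\frac\alpha2-1,\,0\Big\},$$

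$$f(t)=t+\frac{\epsilon\,t^{1+\nu}}{1+\nu}-\beta\log t-\epsilon\tau\log(t+\tau).$$

Step 1. Minimize over $U,V\succ0$ the function

$$F_M(U,V)=\operatorname{Tr}f(\rho)+\operatorname{Tr}f(\sigma)-2\log Z(U,V).$$

Step 2. Return the diagonal matrix with entries

$$\mathsf D(M)_{ii}=\sqrt{\frac{(U+\tau M)_{ii}}{(V+\tau M^{-1})_{ii}}}.$$

The power term in $f$ limits how far a perturbation can move the minimizer. The two logarithms turn this limit into a relative bound on the numerator and denominator in Step 2.

LEMMA 3. The function $F_M$ is convex and has a unique minimizer, which is smooth in $M$. At the minimizer, let $D_0$ be diagonal with entries $\sqrt{U_{ii}/V_{ii}}$. Then

$$M^{1/2}D_0^{-1}M^{1/2}=Zf'(\rho),\qquad M^{-1/2}D_0M^{-1/2}=Zf'(\sigma).\tag{3}$$

Moreover,

$$\operatorname{Tr}\rho\le\frac{1+\epsilon}{1-\epsilon}\le2,\qquad f'(\rho)\preceq(1+2\epsilon)I,\qquad\rho\succeq\frac\beta2I,\tag{4}$$

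and the same bounds hold for $\sigma$.

*Proof* The function $-\log Z$ is convex. Since $f''>0$, the two trace terms together have a positive definite Hessian. By (2) and $\log y\le y$,

$$F_M\ge\operatorname{Tr}(f(\rho)-\rho)+\operatorname{Tr}(f(\sigma)-\sigma)-\log\kappa^*(M).$$

The function $f(t)-t$ tends to $+\infty$ both as $t\to0$ and as $t\to\infty$, so the sublevel sets of $F_M$ are compact. A unique minimizer therefore exists, and the implicit function theorem makes it smooth in $M$. Setting the gradient to zero gives (3).

We have

$$f'(t)=1+\epsilon t^\nu-\frac\beta t-\frac{\epsilon\tau}{t+\tau},$$

so $tf'(t)\ge(1-\epsilon)t-\beta$. By (3),

$$1=\operatorname{Tr}(UD_0^{-1})/Z=\operatorname{Tr}(\rho f'(\rho))\ge(1-\epsilon)\operatorname{Tr}\rho-\epsilon .$$

As $\epsilon<1/10$, this proves the first bound in (4). The second follows because $f'(t)\le1+2\epsilon$ on $(0,2]$. Finally, (3) shows that $f'(t)>0$ at each eigenvalue $t$ of $\rho$, which forces $\beta/t<1+2\epsilon\le2$. The argument for $\sigma$ is the same. $\square$

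### 3.3. Analysis of the Regularized Dual

PROPOSITION 2. Algorithm 1 is $\alpha$-optimal.

*Proof* By (2), (3) and (4),

$$\kappa(D_0,M)\le(1+2\epsilon)^2Z^2\le\Big(\frac{(1+2\epsilon)(1+\epsilon)}{1-\epsilon}\Big)^2\kappa^*(M)\le e^{9\epsilon}\kappa^*(M).$$

The last bound in (4) gives $\tau M\preceq(2\tau/\beta)U$ and $\tau M^{-1}\preceq(2\tau/\beta)V$. Each ratio $\mathsf D(M)_{ii}/(D_0)_{ii}$ therefore lies between $(1+2\tau/\beta)^{-1/2}$ and $(1+2\tau/\beta)^{1/2}$. It follows that

$$\frac{\kappa(\mathsf D(M),M)}{\kappa^*(M)}\le\Big(1+\frac{2\tau}\beta\Big)e^{9\epsilon}=\max\{\alpha/2,1\}\cdot\min\{\alpha,2\}=\alpha.\qquad\square$$

PROPOSITION 3. Algorithm 1 is $(1+\Gamma,r)$-stable, where

$$\Gamma=4\sqrt{\frac r{\epsilon(\beta+\epsilon\tau)}}.$$

*Proof* Given $M_0$ and $M_1$, put

$$E=\log(M_0^{-1/2}M_1M_0^{-1/2}),\qquad R_t=M_0^{1/2}e^{tE/2},\qquad M_t=R_tR_t^T.$$

We suppress $t$ and use dots for derivatives. Then $\dot R=RE/2$ and $\dot M=RER^T$. Since $d_r(M_0,M_1)=\|E\|_r$, it suffices to bound the derivative of each $\log\mathsf D(M)_{ii}$ by $(1+\Gamma)\|E\|_r$ in absolute value.

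Let $(U,V)$ be the minimizer along this path. In this proof we take $\rho=R^{-1}UR^{-T}$ and $\sigma=R^TVR$. These are orthogonally similar to the earlier matrices, so (4) still applies. The optimality condition reads

$$(G,H)=\nabla(2\log Z)(U,V),\qquad G=R^{-T}f'(\rho)R^{-1},\quad H=Rf'(\sigma)R^T.$$

The function $\log Z$ is concave and does not depend on $M$. Differentiating the condition and pairing it with $(\dot U,\dot V)$ gives

$$\operatorname{Tr}(\dot U\dot G)+\operatorname{Tr}(\dot V\dot H)\le0.\tag{5}$$

We compute the first term. Set $Y=R^{-1}\dot UR^{-T}$. Then

$$\dot\rho=Y-\tfrac12(E\rho+\rho E),\qquad R^T\dot GR=\frac d{dt}f'(\rho)-\tfrac12\big(Ef'(\rho)+f'(\rho)E\big).$$

At a fixed time, express these matrices in an orthonormal eigenbasis of $\rho$, with eigenvalues $\rho_j$. Let $a_{jk}$ and $b_{jk}$ be the divided differences of $f'(s)$ and $sf'(s)$ at $\rho_j,\rho_k$, read as derivatives when the points coincide. They satisfy

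$$b_{jk}=a_{jk}\frac{\rho_j+\rho_k}2+\frac{f'(\rho_j)+f'(\rho_k)}2 .$$

By the Daleckii–Krein formula (Bhatia (1997), Theorem V.3.3), the derivative of $f'(\rho)$ has entries $a_{jk}\dot\rho_{jk}$. Hence

$$(R^T\dot GR)_{jk}=a_{jk}Y_{jk}-b_{jk}E_{jk}.$$

On $(0,2]$, the derivative of $sf'(s)$ is $1+\epsilon(1+\nu)s^\nu-\epsilon\tau^2/(s+\tau)^2$, which lies in $[0,2]$. Thus $|b_{jk}|\le2$, and

$$\operatorname{Tr}(\dot U\dot G)=\sum_{j,k}\big(a_{jk}Y_{jk}^2-b_{jk}Y_{jk}E_{jk}\big)\ge\frac12\sum_{j,k}a_{jk}Y_{jk}^2-2\sum_{j,k}\frac{E_{jk}^2}{a_{jk}}.\tag{6}$$

Every term of $f'$ is nondecreasing. The power term and the two rational terms give, respectively,

$$a_{jk}\ge\epsilon\nu\max\{\rho_j,\rho_k\}^{\nu-1},\qquad a_{jk}\ge\frac{\beta+\epsilon\tau}{(\rho_j+\tau)(\rho_k+\tau)}.\tag{7}$$

The first bound in (7), Hölder's inequality and (4) yield

$$\sum_{j,k}\frac{E_{jk}^2}{a_{jk}}\le\frac2{\epsilon\nu}\operatorname{Tr}(\rho^{1-\nu}E^2)\le\frac2{\epsilon\nu}(\operatorname{Tr}\rho)^{1-\nu}\|E\|_r^2\le\frac{2r}\epsilon\|E\|_r^2 .$$

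The same calculation applies to $V$, with $R^{-T}$ in place of $R$ and $-E$ in place of $E$. In particular, $\operatorname{Tr}(\dot V\dot H)\ge-(4r/\epsilon)\|E\|_r^2$. Combining this with (5) and (6), we obtain

$$\sum_{j,k}a_{jk}Y_{jk}^2\le\frac{16r}\epsilon\|E\|_r^2.$$

The second bound in (7) now gives

$$\big\|(\rho+\tau I)^{-1/2}Y(\rho+\tau I)^{-1/2}\big\|_F\le\Gamma\|E\|_r .$$

Since $U+\tau M=R(\rho+\tau I)R^T$, it follows that $\pm\dot U\preceq\Gamma\|E\|_r(U+\tau M)$. Also $\pm\dot M\preceq\|E\|_rM$. Taking diagonal entries,

$$\Big|\frac d{dt}\log(U+\tau M)_{ii}\Big|\le(1+\Gamma)\|E\|_r .$$

By symmetry, the same bound holds for $V+\tau M^{-1}$. The formula in Step 2 completes the proof. $\square$

**Theorem 4.** For $1<\alpha\le p$ and $2\le r<\infty$, Algorithm 1 is $\alpha$-optimal and $(400\sqrt r\,\Lambda(p,\alpha),\,r)$-stable.

*Proof* If $\alpha\le2$, then $\tau=0$ and

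$$\Gamma=36\sqrt{rp}/\log\alpha\le52\sqrt{rp}/(\alpha-1).$$

If $\alpha\ge2$, then $\epsilon=(\log2)/9$ and $\beta+\epsilon\tau\ge\beta\epsilon\alpha/4$, so

$$\Gamma\le8\epsilon^{-3/2}\sqrt{rp/\alpha}\le375\sqrt{rp/\alpha}.$$

In both cases $\Gamma\le375\sqrt r\,\Lambda$. Since $\Lambda\ge\sqrt{p/\alpha}\ge1$, Propositions 2 and 3 give the result. $\square$

*Proof of Theorem 1* Theorem 2 with $K=e\alpha$ gives $L_1(p,\alpha)\ge\frac1{12}\sqrt{p/\alpha}$. This is at least $c\Lambda$ when $\alpha\ge1+\frac1{64}$, and Theorem 3 covers smaller $\alpha$. For finite $r$, Theorem 4 applied with $\max\{r,2\}$ gives $L_r\le C\sqrt r\,\Lambda$. Finally, $d_{\log p}\le e\,d_\infty$, so $L_r\le L_\infty\le eL_{\log p}\le C\sqrt{\log p}\,\Lambda$ for every $r$. $\square$

We can also fix the sensitivity and ask for the best ratio.

COROLLARY 1. Let $p\ge2$ and $K,L\ge1$. Among $(L,2)$-stable rules, the best worst-case value of $\kappa(\mathsf D(M),M)/\kappa^*(M)$ over matrices with $\kappa^*(M)\le K$ is of order

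$$\min\{K,\;1+p/L^2\}.$$

*Proof* Column normalization has ratio at most $\min\{K,p\}$. Theorem 4 gives the ratio $\alpha=2+Cp/L^2$ whenever this number is at most $p$. Together these prove the upper bound. The lower bound is trivial if $L^2\ge p$. Otherwise, apply Theorem 2 with $\min\{K,p/L^2\}$ in place of $K$. $\square$

## 4. Adaptive Preconditioning with Random Batches

The perturbations considered above were arbitrary. We now show that the same trade-off governs ordinary sampling noise, which is what an adaptive method sees when it recomputes $D$ from each batch.

Let $X$ have $n$ independent rows with distribution $\mathcal N(0,\Sigma)$. Call a positive diagonal estimator $\hat D=\hat D(X)$ *$\alpha$-optimal on average* if

$$\mathbb E_\Sigma\log\kappa(\hat D,\Sigma)\le\log(\alpha\kappa^*(\Sigma))\qquad\text{for all }\Sigma\succ0 .$$

We measure its noise by

$$v(\hat D)=\sup_\Sigma\max_i\operatorname{Var}_\Sigma(\log\hat D_{ii}).$$

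For column normalization, $v=\operatorname{Var}(\log\chi^2_n)\sim2/n$ in every dimension.

**Theorem 5.** Let $p\ge12$ and $1<\alpha\le p$.

(i) Every estimator that is $\alpha$-optimal on average satisfies

$$v(\hat D)\ge\frac{c\,p\alpha}{n(\alpha-1)^2}.$$

(ii) Suppose $n\ge Cp\alpha^2/(\alpha-1)^2$. Apply Algorithm 1 to $X^TX$ with $r=2$ and ratio $(1+\alpha)/2$. The resulting estimator is $\alpha$-optimal on average and satisfies

$$v(\hat D)\le\frac{C\,p\alpha}{n(\alpha-1)^2}.$$

*Proof* See Appendix C.

For any fixed $\alpha>1$, the worst-case variance is therefore of order $p$ times that of column normalization, whichever estimator is used.

## 5. Conclusion

We determined how sensitive a diagonal preconditioner must be in order to come within a factor $\alpha$ of the optimal condition number. The answer is $\sqrt{p\alpha}/(\alpha-1)$ up to constants, both for row updates and in the Riemannian distance. Its square, divided by the batch size, is the order of the least sampling variance once the batch is large enough. Column normalization has the best possible guarantee at fixed $\kappa^*$ until the sensitivity reaches order $\sqrt p$, and a regularized dual problem attains the whole trade-off.

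Two questions remain. For spectral perturbations, our bounds differ by a factor $\sqrt{\log p}$. Also, Algorithm 1 is a convex program in two dense matrices, and we have not addressed whether the same stability can be obtained at the cost of the fastest known scaling algorithms.

## Appendix A: Basic Facts about Condition Numbers and Distances

**Condition numbers.** For $A,B\succ0$, write $\kappa(A,B)=\lambda_{\max}(A^{-1}B)\lambda_{\max}(AB^{-1})$. This agrees with the definition in Section 1. It is symmetric and satisfies $\kappa(A,B)\le\kappa(A,A')\kappa(A',B)$. The quantity $\lambda_{\max}(AB)$ is nondecreasing in each positive semidefinite argument.

**Convexity.** If $D_{ii}=e^{x_i}$, then

$$\lambda_{\max}(D^{-1}M)=\max_{\|y\|=1}\sum_ie^{-x_i}(M^{1/2}y)_i^2 .$$

This is log-convex in $x$, and so is $\lambda_{\max}(DM^{-1})$. Hence $\log\kappa(D,M)$ is convex in $x$.

**Distances.** Each $d_r$ is symmetric, and is unchanged when both arguments are inverted or undergo the same congruence. It is nonincreasing in $r$, and $d_r\le p^{1/r}d_\infty$. The distance $d_1$ is additive over direct sums.

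**Row updates.** We have $d_1(M,M+xx^T)=\log(1+x^TM^{-1}x)$, so $(L,1)$-stability implies the one-row bound. Conversely, diagonalize $M$ and $M'$ by a common congruence and change one diagonal entry at a time. Each step adds or removes a matrix $xx^T$, and the $d_1$ lengths of the steps sum to $d_1(M,M')$. The one-row bound therefore implies $(L,1)$-stability.

**Column normalization.** Taking diagonals preserves the semidefinite order, so $J=\operatorname{diag}(M)$ is $(1,\infty)$-stable. If $D_*\preceq M\preceq KD_*$, then $D_*\preceq J\preceq KD_*$. Together with $M\preceq pJ$, this gives $J/K\preceq M\preceq\min\{K,p\}J$, which contains both guarantees quoted in Section 1.

**Padding.** Replacing $M$ by $M\oplus I$ preserves $\kappa^*$ and all distances. Discarding the extra entries of a preconditioner cannot increase the condition number. A rule in dimension $p$ thus induces a rule in each smaller dimension with no worse quality or stability.

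## Appendix B: Omitted Proofs of the Lower Bounds

**Proof of Theorem 3.** Let $m=\lfloor p/12\rfloor\ge p/24$. By padding, we may work in dimension $12m$. Define $b>1$, $\eta$ and $\theta$ by

$$b^{-2}=1-32(\alpha-1),\qquad\eta=\frac{b-1/b}8,\qquad\theta=b\Big(b-\frac\eta2\Big).$$

Then $1<\theta<b^2\le2$ and $\theta-1\le64(\alpha-1)$.

*Step 1: a problem with two matrices.* Consider three groups of $2m$ coordinates, and put

$$H=\begin{pmatrix}1&\sqrt\eta\\ \sqrt\eta&2\eta\end{pmatrix},\qquad N_S=I+(\theta-1)P_S .$$

Define two positive definite matrices of order $6m$:

- $A_S$ is the direct sum of $H\otimes I_{2m}$ on groups $(1,3)$ and $N_{S^c}$ on group 2.
- $B_S$ is the direct sum of $H\otimes I_{2m}$ on groups $(2,3)$ and $N_S$ on group 1.

For a positive diagonal matrix $W$, with diagonals $w_1,w_2,w_3\in\mathbb R^{2m}$ on the three groups, let

$$\mu_S(W)=\lambda_{\max}(WA_S)\,\lambda_{\max}(W^{-1}B_S).$$

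For scalars $y,y'>0$, the inequality $H\succeq(1,\sqrt\eta)^T(1,\sqrt\eta)$ and a trace bound give

$$y+\eta y'\le\lambda_{\max}(\operatorname{diag}(y,y')H)\le y+2\eta y'.\tag{8}$$

Let $W_S$ have $(w_1,w_2,w_3)=(\theta/b,\,b,\,1/4)$ on $S$ and $(1/b,\,b/\theta,\,4)$ on $S^c$. Since $\theta/b+\eta/2=1/b+8\eta=b$, the upper bound in (8) shows that both factors of $\mu_S(W_S)$ are at most $b$. Thus $\mu_S(W_S)\le b^2$.

*Step 2: a good scaling must separate the halves.* For any $W$, let $x=-\log w_3$ and $g=\operatorname{avg}_Sx-\operatorname{avg}_{S^c}x$. We claim that

$$g\le\tfrac12\quad\Longrightarrow\quad\mu_S(W)>\alpha b^2.\tag{9}$$

Multiplying $W$ by a scalar changes neither $g$ nor $\mu_S(W)$. We may therefore assume that both factors of $\mu_S(W)$ equal the same number $s$.

Since $N_S\succeq\theta P_S$, group 1 of $B_S$ gives $s\ge\theta\operatorname{avg}_S(1/w_1)\ge\theta/\operatorname{avg}_Sw_1$. Applying (8) to $A_S$ and averaging over $S$,

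$$s\ge\operatorname{avg}_S(w_1+\eta w_3)\ge\theta/s+\eta\exp(-\operatorname{avg}_Sx).$$

In the same way, group 2 of $A_S$ gives $s\ge\theta/\operatorname{avg}_{S^c}(1/w_2)$. Applying (8) to $B_S$,

$$s\ge\operatorname{avg}_{S^c}(1/w_2+\eta/w_3)\ge\theta/s+\eta\exp(\operatorname{avg}_{S^c}x).$$

Subtract $\theta/s$ from both inequalities and take the geometric mean. If $g\le1/2$, this yields $s-\theta/s\ge\eta e^{-g/2}>3\eta/4$. The left side increases with $s$ and equals $\eta/2$ at $s=b$. Hence $s>b$, and

$$s^2>\theta+\tfrac34\eta b=b^2\Big(1+\frac\eta{4b}\Big)=\alpha b^2 .$$

This proves (9).

*Step 3: reduction to one matrix.* Let $Q_\pm=\frac12\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}$, and for $T>0$ define

$$M_S=T\,Q_+\otimes A_S+Q_-\otimes B_S^{-1}.$$

An orthogonal change of basis that does not depend on $S$ turns $M_S$ into $TA_S\oplus B_S^{-1}$. It leaves matrices of the form $W^{-1}\oplus W^{-1}$ unchanged. We can therefore fix $T$ so large that, for every half,

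$$\kappa^*(M_S)\le\kappa(W_S^{-1}\oplus W_S^{-1},M_S)=T\mu_S(W_S)\le Tb^2 .$$

For a general diagonal $D=D'\oplus D''$, put $W=(D'D'')^{-1/2}$. We have $M_S\succeq TQ_+\otimes A_S$ and $M_S^{-1}\succeq Q_-\otimes B_S$. The arithmetic–geometric mean inequality then gives

$$\lambda_{\max}(D^{-1}M_S)\ge T\lambda_{\max}\Big(\frac{(D')^{-1}+(D'')^{-1}}2A_S\Big)\ge T\lambda_{\max}(WA_S),$$

$$\lambda_{\max}(DM_S^{-1})\ge\lambda_{\max}\Big(\frac{D'+D''}2B_S\Big)\ge\lambda_{\max}(W^{-1}B_S).$$

Hence $\kappa(D,M_S)\ge T\mu_S(W)$.

*Step 4: stability.* Let $\mathsf D$ be $\alpha$-optimal and $(L,1)$-stable. Form $W$ from $\mathsf D(M_S)$ as in Step 3, and let $x(S)=-\log w_3$. Then $\mu_S(W)\le\alpha b^2$, so (9) gives $g(S)>1/2$ for every half.

Only the blocks $N_S$ and $N_{S^c}$ depend on $S$, and $N_S+N_S^{-1}-2I\preceq(\theta-1)^2P_S$. By Lemma 2 and (1), neighbors satisfy

$$d_1(M_S,M_{S'})\le\frac{8(\theta-1)}{\sqrt{2m}}\le\frac{384(\alpha-1)}{\sqrt m}.$$

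Each entry of $x(S)$ is the average of the logarithms of two entries of $\mathsf D(M_S)$. Lemma 1 therefore forces $384L(\alpha-1)/\sqrt m>1/2$. The theorem follows from $m\ge p/24$. $\square$

**Proof of Proposition 1.** Let $q$ be the even number among $p-2$ and $p-3$, so that $q\ge4$. The barrier separates over direct sums, so by padding we may work in dimension $q+2$.

Choose $\chi\in\{\pm1\}^q$ with zero sum, and set $v_1=(\mathbf 1,1,0)$ and $v_2=(\chi,0,1)$. For $h\in\{0,1\}$, let

$$M_h=I-\frac{v_1v_1^T}{s_1}-\frac{v_2v_2^T}{s_2},\qquad s_1=\frac{3q}2,\quad s_2=s_1+h .$$

The vectors $v_1,v_2$ are orthogonal and have squared norm $q+1$. Thus $M_h\succ0$, and

$$d_1(M_0,M_1)=\log\Big(\frac{q/2}{q/2-1}\cdot\frac{s_1}{s_1+1}\Big)\le\frac4q .$$

Fix $h$, and let $D$ be the analytic center of $M=M_h$ for any $\kappa>\kappa^*(M)$. The signed permutations that preserve $M$ act transitively on the first $q$ coordinates. By uniqueness of the center, $D=\operatorname{diag}(y,\dots,y,y_1,y_2)$.

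Testing $M-D\succ0$ on $(\mathbf 1,0,0)$ gives $y<1/3$. Testing $\kappa D-M\succ0$ on a vector supported on the first $q$ coordinates and orthogonal to $\mathbf 1$ and $\chi$ gives $\kappa y>1$. In particular, $\kappa>3$. Define the positive numbers

$$\zeta_j=s_j-\frac q{1-y},\qquad\xi_j=s_j+\frac q{\kappa y-1}.$$

The Schur complements of the leading $q\times q$ blocks of $M-D$ and $\kappa D-M$ are diagonal. Their entries are $u_j-y_j$ and $\kappa(y_j-l_j)$, where

$$u_j=1-1/\zeta_j,\qquad l_j=(1-1/\xi_j)/\kappa\in(0,1/3).$$

Thus $y_j$ maximizes $t(u_j-t)(t-l_j)$ over $l_j<t<u_j$. Solving for the maximizer,

$$y_j=\phi(u_j,l_j),\qquad\phi(u,l)=\frac{u+l+\sqrt{u^2-ul+l^2}}3 .$$

On $0<l<u$, we have $\partial_l\phi\ge0$, $\partial_u\phi\ge1/3$ and $\phi\le(2u+l)/3$. The last bound gives $y_j\le7/9$.

The first order condition in the first coordinate is

$$\big((M-D)^{-1}\big)_{11}=\kappa\big((\kappa D-M)^{-1}\big)_{11}+1/y>3 .$$

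By the Woodbury identity, the left side equals

$$\frac1{1-y}+\frac1{(1-y)^2}\sum_{j=1}^2\frac1{\zeta_j-(1-y_j)^{-1}},$$

and the denominators are positive because $y_j<u_j$. Since $y<1/3$, the sum exceeds $2/3$. Some $j$ therefore has $\zeta_j<3+(1-y_j)^{-1}<8$, and so $\zeta_1<8$.

If $h=0$, then $y_1=y_2$. If $h=1$, then $l_2>l_1$ and

$$u_2-u_1=\frac1{\zeta_1(\zeta_1+1)}\ge\frac1{72},$$

so $\log(y_2/y_1)\ge y_2-y_1\ge1/216$. Between $M_0$ and $M_1$, the logarithm of one of these two entries thus changes by at least $1/432$. Hence $L\ge q/1728$. $\square$

## Appendix C: Omitted Proof on Random Batches

**Proof of Theorem 5(i).** We use the variance to control the mean of the estimator, as in the bias-variance bounds of Derumigny and Schmidt-Hieber (2023). Assume $v=v(\hat D)<\infty$, and define a rule by

$$\log\mathsf D(\Sigma)_{ii}=\mathbb E_\Sigma\log\hat D_{ii}.$$

By convexity (Appendix A) and Jensen's inequality, this rule is $\alpha$-optimal.

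For any statistic $T$, the Cauchy–Schwarz inequality gives the bound of Chapman and Robbins (1951),

$$(\mathbb E_{\Sigma'}T-\mathbb E_\Sigma T)^2\le\operatorname{Var}_\Sigma(T)\cdot\chi^2,$$

where $\chi^2$ is the chi-square divergence of the law of $X$ under $\Sigma'$ from its law under $\Sigma$. If the eigenvalues $\lambda_j$ of $\Sigma^{-1}\Sigma'$ are less than 2, a Gaussian integral gives

$$\chi^2=\prod_j\big(1-(\lambda_j-1)^2\big)^{-n/2}-1 .$$

Given $\Sigma_0$ and $\Sigma_1$, cut the path from the proof of Proposition 3 into $N$ equal pieces. Each piece has $\chi^2=(1+o(1))\,n\,d_2(\Sigma_0,\Sigma_1)^2/(2N^2)$ as $N\to\infty$. Summing the changes in the mean over the pieces shows that $\mathsf D$ is $(\sqrt{nv/2},\,2)$-stable. Thus $v\ge2L_2(p,\alpha)^2/n$, and Theorem 1 applies. $\square$

**Proof of Theorem 5(ii).** Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Let $s_+$ and $s_-$ be the largest and smallest singular values of $G$. We use the following published bounds:

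- $\mathbb Es_+\le\sqrt n+\sqrt p$, and $\mathbb P(s_-\le\sqrt n-\sqrt p-t)\le e^{-t^2/2}$ for $t\ge0$ (Davidson and Szarek (2001), Theorem II.13).
- $\mathbb P\big(1/s_-\ge te\sqrt n/(n-p+1)\big)\le t^{-(n-p)}$ for $t\ge1$ and $n\ge p+4$ (Halko et al. (2011), Proposition 10.4).

Let $Y=\sqrt n/s_-$. We may assume $n\ge2p$, so the second bound gives $\mathbb EY^4\le C$. The first gives $\mathbb E(1-1/Y)_+^2\le Cp/n$. Since $Y^2-1\le2Y^2(1-1/Y)_+$, the Cauchy–Schwarz and Jensen inequalities yield

$$\mathbb EY^2\le1+C\sqrt{p/n},\qquad\mathbb E\log(s_+/s_-)\le C\sqrt{p/n}.\tag{10}$$

Put $M=X^TX$ and $\alpha'=(1+\alpha)/2$. Then

$$\kappa(\hat D,\Sigma)\le\alpha'\kappa^*(M)\,\kappa(M,\Sigma)\le\alpha'\kappa^*(\Sigma)\,\kappa(M,\Sigma)^2=\alpha'\kappa^*(\Sigma)(s_+/s_-)^4 .$$

We have $\log(\alpha/\alpha')\ge(\alpha-1)/(2\alpha)$. By (10) and the assumption on $n$, the estimator is $\alpha$-optimal on average.

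By Theorem 4, the rule is $(L,2)$-stable with $L\le C\Lambda(p,\alpha')\le2C\Lambda(p,\alpha)$. A change $\dot G$ in $G$ produces a change $\dot M$ with

$$\|M^{-1/2}\dot MM^{-1/2}\|_F=\big\|(G^TG)^{-1/2}(G^T\dot G+\dot G^TG)(G^TG)^{-1/2}\big\|_F\le\frac{2\|\dot G\|_F}{s_-}.$$

Hence $T(G)=\log\hat D_{ii}$ is smooth on full-rank matrices, with $\|\nabla T\|_F\le2L/s_-$.

Almost every line parallel to a coordinate axis consists of full-rank matrices, because the other $n-1$ rows almost surely have rank $p$. The Gaussian Poincaré inequality $\operatorname{Var}T\le\mathbb E\|\nabla T\|_F^2$ therefore applies. Together with (10), it gives

$$\operatorname{Var}T\le\frac{4L^2\,\mathbb EY^2}n\le\frac{C\Lambda(p,\alpha)^2}n.\qquad\square$$
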